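\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{{\rm E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\cP}{\mathcal P}
\newcommand{\A}{\mathbb A}

\begin{document}

\title[The M-P law stops at the quaternions]
{The Mar\v{c}enko--Pastur Law for Sample Covariance Matrices Stops at the Quaternions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{Primary 15B52, 60B20, 60F15; Secondary 17A35}

\begin{abstract}
Li, Bai and Hu showed that quaternion sample covariance matrices obey the
M-P law whatever the covariance between the real coordinates of an entry. We
show that no larger number system has this property. Let the entries of the
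$p\times n$ matrix $\mathbf X_n$ lie in a finite dimensional unital real algebra
with an involution and a Euclidean norm, associative or not. Represent
$n^{-1}\mathbf X_n\mathbf X_n^*$ entrywise by any linear map into complex matrices that
respects the unit and the involution. If the dimension of the algebra is not
$1$, $2$ or $4$, then some i.i.d.\ entries of variance one give a limiting
spectral distribution at L\'evy distance at least $c(y)>0$ from the M-P law,
where $c(y)$ depends only on $y=\lim p/n\in(0,\infty)$.

For octonions acting by left multiplication, and independent entries with a
common mean, variance one and the Lindeberg condition, we give a necessary and
sufficient condition for the M-P law. If the entries have a common covariance
and $y\ge1$, the limit either is the M-P law or has mass on the negative axis.
For isotropic entries we find the limit explicitly. It has mass on the
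negative axis exactly when $y>y_0\approx0.2788$.

{\bf Keywords:} Octonion matrices, Quaternion matrices, Sample covariance
matrix, Limiting spectral distribution.
\end{abstract}

\maketitle

\section{Introduction.}

The quaternions were followed within months by the octonions, and later by
many other hypercomplex systems. The theorems of Frobenius and Hurwitz explain
the special place of $\mathbb R$, $\mathbb C$, $\mathbb H$ and $\mathbb O$ among
them; see \cite{Baez}. Random matrix theory is mostly carried out over the
first three. Mar\v{c}enko and Pastur \cite{MP} found the limit, now called the
M-P law, of the empirical spectral distribution (ESD) of large sample
covariance matrices. For real and complex matrices with independent entries of
common mean and variance, a Lindeberg condition is sufficient \cite{BS}.
Necessary and sufficient conditions for real data are studied in \cite{Yaskov}.

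Li, Bai and Hu \cite{LBH} extended the Lindeberg form of the theorem to
$\mathbb H$. They prescribe only the total variance of an entry, so that its four
real coordinates may be correlated in any way. One is led to ask over which
other number systems such a theorem can hold.

The closest earlier work is of two kinds. Forrester \cite{For} studied octonion
Wishart matrices of orders two and three, and observed by simulation that
positivity can fail in order three. Aubrun \cite{Aub}, Banica and Nechita
\cite{BN1,BN2}, and Arizmendi, Nechita and Vargas \cite{ANV} computed limiting
spectra of complex Wishart matrices after a given linear map has been applied
to their blocks. Our matrices are block modifications of a similar kind. In
this paper we treat the inverse question, and prove that the conclusion of
\cite{LBH} determines both the algebra and its representation. We then
describe how it fails for the octonions.

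We begin with notation. The ESD of a Hermitian matrix $A$ is denoted by $F^A$,
and distribution functions are identified with measures. We write $L(F,G)$ for
the L\'evy distance and $\|F-G\|=\sup_t|F(t)-G(t)|$. The M-P law $G_y$ has density
\[
\frac{1}{2\pi yt}\sqrt{\big(4y-(t-1-y)^2\big)_+}\,,\qquad t>0,
\]
and mass $(1-1/y)_+$ at zero. The smallest and largest points of its support are
\[
a_y=\max(1-\sqrt y,0)^2,\qquad b_y=(1+\sqrt y)^2.
\]

A \emph{number system} is a pair $(\A,\psi)$ of the following kind. First, $\A$ is
a real Euclidean space of finite dimension $d$ with a bilinear product, a unit
$1$ of norm one, and a linear involution satisfying $\overline{xw}=\bar w\bar x$.
Second, $\psi$ is a real linear map from $\A$ to the complex $N\times N$ matrices,
for some $N$, with
\[
\psi(1)=I,\qquad \psi(\bar x)=\psi(x)^*.
\]
The product need not be associative or related to the norm, and $\psi$ need not
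be multiplicative. We call $\psi$ \emph{isometric} if
$\psi(x)\psi(x)^*=\|x\|^2I$ for all $x$. The setting of \cite{LBH} is $\mathbb H$ with
its $2\times2$ representation. For $\mathbb O$ the usual choice \cite{DM,For} is the real
$8\times8$ matrix $\Lambda(x)$ of left multiplication by $x$, which is isometric.
Clifford algebras, algebras of finite groups and the higher Cayley--Dickson
algebras give further number systems.

For a $p\times n$ matrix $\mathbf X_n=(x_{jk})$ over $\A$, whose entries may depend on
$n$, put
\[
\mathbf S_n=\frac1n\mathbf X_n\mathbf X_n^*=\Big(\frac1n\sum_{k=1}^nx_{ik}\bar x_{jk}\Big)_{i,j\le p}.
\]
Applying $\psi$ to each entry gives a Hermitian matrix of order $pN$, whose ESD
we denote by $F^{\mathbf S_n}$. Our assumptions are those of \cite{LBH}, with the
variance normalized.

\medskip\noindent{\bf Condition A.}
For each $n$ the $x_{jk}$ are independent, with a fixed common mean $\mu$ and
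$\E\|x_{jk}-\mu\|^2=1$. Moreover $p/n\to y\in(0,\infty)$ and, for every $\eta>0$,
\begin{equation}\label{lind}
\frac1{np}\sum_{j,k}\E\|x_{jk}\|^2I\big(\|x_{jk}\|>\eta\sqrt n\big)\to0.
\end{equation}

Let $\Sigma_{jk}$ be the covariance matrix of the $d$ real coordinates of $x_{jk}$ in
an orthonormal basis. It has trace one. If all $\Sigma_{jk}$ equal a fixed $\Sigma$,
then $F^{\mathbf S_n}$ converges weakly, almost surely, to a nonrandom law
$F_{y,\Sigma}$ (Lemma \ref{common}). Define
\[
\delta_r(\A,\psi)=\sup\big\{L(F_{y,\Sigma},G_y):\ \Sigma\ge0,\ \Tr\Sigma=1,\ \rank\Sigma\le r\big\}.
\]
If the theorem of \cite{LBH} extends to $(\A,\psi)$, even for bounded i.i.d.\ entries
only, then every $\delta_r$ is zero. Our main result is the following.

\begin{thm}\label{th1}
Fix $y\in(0,\infty)$.

{\rm(a)} $\delta_3(\A,\psi)=0$ if and only if $\A$ is $\mathbb R$, $\mathbb C$ or $\mathbb H$, with
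the usual conjugation and norm, and $\psi$ is multiplicative.

{\rm(b)} $\delta_2(\A,\psi)=0$ if and only if $\A$ is $\mathbb R$, $\mathbb C$, $\mathbb H$ or
$\mathbb O$, with the usual conjugation and norm, and $\psi$ is isometric.

{\rm(c)} There is $c(y)>0$, depending only on $y$, such that every number system
satisfies
\begin{align*}
\delta_3(\A,\psi)&\ge c(y)\quad\text{if }d\notin\{1,2,4\},\\
\delta_2(\A,\psi)&\ge c(y)\quad\text{if }d\notin\{1,2,4,8\}.
\end{align*}
\end{thm}

Thus the error cannot be made small by any choice of the product or of $\psi$,
however large $d$ and $N$ are. By (a) and (b), $\mathbb O$ is the borderline case.
For it we can say exactly which arrays obey the M-P law. Put
\begin{equation}\label{Delta}
\Sigma_k=\frac1p\sum_{j=1}^p\Sigma_{jk},\qquad
\Delta_n=\frac1n\sum_{k=1}^n\big(1-3\Tr\Sigma_k^2+2\Tr\Sigma_k^3\big).
\end{equation}
The $k$-th summand is six times the third elementary symmetric function of
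the eigenvalues of $\Sigma_k$. It is nonnegative, and it vanishes exactly when
$\rank\Sigma_k\le2$.

\begin{thm}\label{th2}
Let $\A=\mathbb O$, let $\psi$ be isometric, and assume Condition A. Then
$F^{\mathbf S_n}\to G_y$ weakly almost surely if and only if $\Delta_n\to0$. Moreover,
almost surely,
\begin{equation}\label{lower}
\liminf_{n\to\infty}\Big(\|F^{\mathbf S_n}-G_y\|-\frac{y^2\Delta_n}{2(1+\sqrt y)^6}\Big)\ge0 .
\end{equation}
\end{thm}

\begin{thm}\label{th3}
Let $\A=\mathbb O$ and let $\psi$ be isometric. If $\rank\Sigma\le2$, then
$F_{y,\Sigma}=G_y$. If $\rank\Sigma\ge3$, then $F_{y,\Sigma}$ has positive mass on
$(-\infty,a_y)$. In particular, for $y\ge1$ every $F_{y,\Sigma}$ other than $G_y$ has
mass on $(-\infty,0)$. For each $y<1$ there is a $\Sigma$ of rank $8$ such that
$F_{y,\Sigma}$ is supported in $(0,\infty)$.
\end{thm}

\begin{thm}\label{th4}
Let $(\A,\psi)=(\mathbb O,\Lambda)$ and $\Sigma=I/8$. For $z\in\mathbb C^+$, the Stieltjes
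transform $m=\int(t-z)^{-1}dF_{y,\Sigma}(t)$ is the unique solution in $\mathbb C^+$ of
\begin{equation}\label{oct}
z=-\frac1m+\frac18\Big(\frac1{1+ym}+\frac{21}{2+ym}-\frac7{2-ym}\Big).
\end{equation}
The law $F_{y,\Sigma}$ has mass on $(-\infty,0)$ if and only if
\[
y>y_0:=\max_{0<s<2}\ \frac s8\Big(\frac1{1+s}+\frac{21}{2+s}-\frac7{2-s}\Big)\approx0.2788 .
\]
For $y>29/8$ this mass equals $7/(8y)$, and the mass at zero is $1-29/(8y)$.
\end{thm}

\begin{remark}
The constant $c(y)$ is obtained by a compactness argument and is not explicit.
The entries that witness Theorem \ref{th1}(c) are simple: one may take
$r^{-1/2}(\pm e_1\pm\dots\pm e_r)$, with independent signs, $r\le3$, and suitable
orthonormal $e_1,\dots,e_r\in\A$.
\end{remark}

\begin{remark}
It matters that $\mathbf S_n$ is formed in $\A$. For isometric $\psi$, the matrix
$n^{-1}\psi(\mathbf X_n)\psi(\mathbf X_n)^*$ obeys the M-P law under Condition A, by
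Lemmas \ref{collapse} and \ref{moments}. Over $\mathbb O$, however, it does not in
general represent an octonion matrix.
\end{remark}

\begin{remark}
A Hermitian quaternion matrix acts on $\mathbb O^p$ as the direct sum of itself and
its transpose; see \cite[Section 6]{DM} and \cite[Lemma 3.1]{SV}. So Theorem
\ref{th2} and \cite{LBH} show that, under Condition A, the transpose of a
quaternion sample covariance matrix obeys the M-P law if and only if
$\Delta_n\to0$.
\end{remark}

Section 2 contains three algebraic lemmas. Section 3 reduces the limiting
spectrum to sums over trees. Theorem \ref{th1} is proved in Section 4 and the
octonion theorems in Section 5. The known results that we use are stated in
Section 6.

\section{Preliminaries.}

We write $\Tr$ for the trace and $\tr=N^{-1}\Tr$ for the normalized trace of an
$N\times N$ matrix. The norm of a matrix is its operator norm unless otherwise
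indicated.

It is convenient to work in a slightly wider setting. Let $B_{ab}$, $a,b\le d$,
be $N\times N$ matrices with $B_{ab}^*=B_{ba}$, and put
$B(x,w)=\sum_{a,b}x_aw_bB_{ab}$ for $x,w\in\mathbb R^d$. For an array
$x_{jk}\in\mathbb R^d$ with real $p\times n$ coordinate matrices $X_1,\dots,X_d$, let
\begin{equation}\label{model}
S=\Big(\frac1n\sum_kB(x_{ik},x_{jk})\Big)_{i,j\le p}
=\sum_{a,b}\frac1nX_aX_b^T\otimes B_{ab}.
\end{equation}
The choice $B(x,w)=\psi(x\bar w)$ gives $F^S=F^{\mathbf S_n}$.

A \emph{walk} of order $\ell$ is a closed path
$\pi=(i_1,k_1,i_2,\dots,i_\ell,k_\ell,i_{\ell+1}=i_1)$ in the complete bipartite graph of rows
and columns. Its root is $i_1$ and its weight is the ordered product
\[
P_\pi=B(x_{i_1k_1},x_{i_2k_1})B(x_{i_2k_2},x_{i_3k_2})\cdots B(x_{i_\ell k_\ell},x_{i_1k_\ell}).
\]
It is a \emph{tree walk} if its graph is a tree with $\ell$ edges. Each edge is then
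used exactly twice.

\begin{lemma}\label{collapse}
Let $\pi$ be a tree walk. Suppose that for each column vertex $k$ there is a map
$\phi_k$ into the $N\times N$ matrices such that
\begin{equation}\label{factor}
B(x,w)=\phi_k(x)\phi_k(w)^*,\qquad \phi_k(x)\phi_k(x)^*=\|x\|^2I
\end{equation}
for all entries $x,w$ on edges of $\pi$ at $k$. Then $P_\pi=\prod_e\|x_e\|^2I$, where
$e$ runs over the edges of the tree.
\end{lemma}

\begin{proof}
Write $P_\pi$ as a product of $2\ell$ factors, one for each step. A leaf other than
the root gives two adjacent factors $\phi_k(x_e)\phi_k(x_e)^*$ or
$\phi_k(x_e)^*\phi_k(x_e)$. Both products equal $\|x_e\|^2I$, since the matrices are
square. Remove the leaf and repeat.
\end{proof}

\begin{lemma}\label{plane}
Let $\A$ be $\mathbb C$, $\mathbb H$ or $\mathbb O$ and let $\psi$ be isometric. Then
$B(x,w)=\psi(x\bar w)$ has a factorization \eqref{factor} on every two
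dimensional subspace of $\A$.
\end{lemma}

\begin{proof}
Let $e,f$ be an orthonormal basis of the subspace. Then $f\bar e=-e\bar f$ is an
imaginary unit vector, so $J=\psi(f\bar e)$ satisfies $J^*=-J$ and $J^2=-I$. Take
$\phi(\alpha e+\beta f)=\alpha I+\beta J$.
\end{proof}

\begin{lemma}\label{triple}
Let $\psi$ be isometric on $\mathbb O$. For all $x,v,w\in\mathbb O$,
\begin{align*}
\tr\psi(x\bar v)\psi(v\bar w)\psi(w\bar x)
={}&\|w\|^2\langle x,v\rangle^2+\|x\|^2\langle v,w\rangle^2+\|v\|^2\langle w,x\rangle^2\\
&-2\langle x,v\rangle\langle v,w\rangle\langle w,x\rangle .
\end{align*}
\end{lemma}

\begin{proof}
For imaginary $u,u'$, polarization gives
$\psi(u)\psi(u')+\psi(u')\psi(u)=-2\langle u,u'\rangle I$. Hence
$\tr\psi(u)\psi(u')=-\langle u,u'\rangle$. A product of one or three such matrices has
trace zero. Indeed, it changes sign under conjugation by $\psi(u'')$, where $u''$ is
an imaginary unit vector orthogonal to all its arguments. If $q_1,q_2,q_3$ have
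real parts $\alpha_1,\alpha_2,\alpha_3$, expansion into real and imaginary parts now gives
\[
\tr\psi(q_1)\psi(q_2)\psi(q_3)
=\alpha_1\Re(q_2q_3)+\alpha_2\Re(q_3q_1)+\alpha_3\Re(q_1q_2)-2\alpha_1\alpha_2\alpha_3 .
\]
Take $(q_1,q_2,q_3)=(x\bar v,v\bar w,w\bar x)$. Then $\alpha_3=\langle w,x\rangle$ and
$\Re(q_1q_2)=\langle x\bar v,w\bar v\rangle=\|v\|^2\alpha_3$. The other terms follow by
cyclic permutation.
\end{proof}

\section{The limiting moments}

The methods of this section are standard. We use truncation and path counting
as in \cite[Chapter 3]{BS}. The limit in Lemma \ref{common} is a matrix valued
compound free Poisson law; compare \cite{Sp,BN2,ANV}. Proofs are included because
our entries are neither Gaussian nor identically distributed. Here $K$ denotes
constants that do not depend on $n$.

Assume Condition A for the model \eqref{model}, and define
\[
T_{n,\ell}=\frac1{pn^\ell}\sum_{\pi\text{ tree walk of order }\ell}\E P_\pi ,
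\]
where $P_\pi$ is computed from the centered entries. There are at most $4^\ell$
shapes of tree walks, each with at most $p\max(p,n)^\ell$ labelings. Hence
$\|T_{n,\ell}\|\le K^\ell$, with $K$ independent of $\ell$.

\begin{lemma}\label{moments}
There are nonrandom measures $\mathbf H_n$ on $\mathbb R$, with values in the positive
semidefinite $N\times N$ matrices and total mass $I$, such that
\[
\int t^\ell\,d\mathbf H_n(t)-T_{n,\ell}\to0\quad\text{for every }\ell,
\]
and $H_n=\tr\mathbf H_n$ satisfies $L(F^S,H_n)\to0$ almost surely.
\end{lemma}

The proof occupies the next three subsections.

\subsection{Truncation and Centralization}
Subtracting $\mu$ from the entries preserves \eqref{lind} and changes $S$ by a matrix
of rank at most $2d^2N$. By Lemma \ref{pert} we may assume $\mu=0$. Choose
$\eta_n\to0$ so slowly that \eqref{lind} holds with $\eta=\eta_n$. Let $\tilde x_{jk}$ be
$x_{jk}I(\|x_{jk}\|\le\eta_n\sqrt n)$ minus its mean, and mark all quantities built
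from these variables by a tilde. Then $\|\tilde x_{jk}\|\le2\eta_n\sqrt n$,
$\E\|\tilde x_{jk}\|^2\le1$, and
\[
\varepsilon_n:=\frac1{np}\sum_{j,k}\E\|x_{jk}-\tilde x_{jk}\|^2\to0 .
\]
By \eqref{model} and the Cauchy--Schwarz inequality, the trace norm satisfies
$\E\|S-\tilde S\|_1\le Kp\sqrt{\varepsilon_n}$. Lemma \ref{pert} gives
\begin{equation}\label{trunc}
\E\int f\,dF^S-\E\int f\,dF^{\tilde S}\to0,\qquad f\in C_c^1(\mathbb R).
\end{equation}

For a tree walk, $\E P_\pi$ is a multilinear function of the covariance matrices
of its $\ell$ edges, and this function depends only on the shape of $\pi$. Each pair
$(j,k)$ is an edge of $O(n^{\ell-1})$ tree walks, and
$\|\Sigma_{jk}-\tilde\Sigma_{jk}\|\le2(\E\|x_{jk}-\tilde x_{jk}\|^2)^{1/2}$. Therefore
\begin{equation}\label{Tcont}
\|T_{n,\ell}-\tilde T_{n,\ell}\|\le K_\ell\sqrt{\varepsilon_n}.
\end{equation}
This estimate holds whenever each $\tilde x_{jk}$ is a centered function of $x_{jk}$
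with $\E\|\tilde x_{jk}\|^2\le1$.

\subsection{Random part}
Replacing one column of the array changes $S$ by a matrix of rank at most $2dN$.
So it changes $\int f\,dF^S$ by at most $2dp^{-1}\int|f'|$. Lemma \ref{mcd} and the
Borel--Cantelli lemma yield
\begin{equation}\label{random}
\int f\,dF^S-\E\int f\,dF^S\to0\quad\text{a.s.},\qquad f\in C_c^1(\mathbb R).
\end{equation}

\subsection{Mean convergence}
Let $\mathbf H_n$ be the expected average of the $p$ diagonal blocks of the spectral
measure of $\tilde S$. Its $\ell$-th moment is $(pn^\ell)^{-1}\sum_\pi\E\tilde P_\pi$, summed
over all walks of order $\ell$. A walk that uses some edge exactly once
contributes zero. Any other walk has $e\le\ell$ distinct edges and $v\le e+1$
vertices, and $\|\E\tilde P_\pi\|\le K_\ell(\eta_n\sqrt n)^{2\ell-2e}$. The walks with given
$e$ and $v$ thus contribute $O(n^{v-e-1}\eta_n^{2\ell-2e})$. This tends to zero unless
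$e=\ell$ and $v=\ell+1$, which is the case of tree walks. With \eqref{Tcont}, this
proves the first assertion of Lemma \ref{moments}.

In particular $(H_n)$ is tight. Since $H_n=\E F^{\tilde S}$, the second assertion
follows by applying \eqref{trunc} and \eqref{random} to a countable set of
functions $f$ that is dense in $C_0(\mathbb R)$. \qed

\subsection{Entries with a common covariance}
For a matrix $D=(D_{ab})_{a,b\le r}$ with $N\times N$ blocks, put
\[
\cP(D)=\sum_aD_{aa},\qquad \tau(D)=\tr\cP(D)=N^{-1}\Tr D .
\]
When an $N\times N$ matrix $M$ is added to or multiplied by a block matrix, it stands
for $I_r\otimes M$.

\begin{lemma}\label{common}
Suppose that all $\Sigma_{jk}$ equal $\Sigma=\sum_{a=1}^rf_af_a^T$, and put
$C=(B(f_a,f_b))_{a,b\le r}$. Then $\mathbf H_n$ converges weakly to a compactly
supported measure $\mathbf F$, and $F^S\to F[C]:=\tr\mathbf F$ weakly almost surely. The
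moments of $\mathbf F$ are given by $M_0=I$ and
\begin{equation}\label{rec}
M_\ell=\sum_{j=1}^\ell y^{j-1}\sum_{\ell_1+\dots+\ell_j=\ell-j}
\cP\big(CM_{\ell_1}C\cdots M_{\ell_{j-1}}C\big)M_{\ell_j},
\end{equation}
where the $\ell_i$ are nonnegative. For large $|z|$, the transform
$\mathbf m(z)=\int(t-z)^{-1}d\mathbf F(t)$ satisfies
\begin{equation}\label{dyson}
\mathbf m^{-1}=-zI+\cP\big(C(I+y\mathbf mC)^{-1}\big).
\end{equation}
\end{lemma}

\begin{proof}
Now $\E P_\pi$ depends only on the shape of the tree walk. So $T_{n,\ell}$ tends to a sum
$M_\ell$ over shapes, in which every row vertex other than the root carries a factor
$y$. Suppose that the first column vertex $k_1$ has degree $j$. Its removal leaves
$j$ tree walks on disjoint sets of edges, the last of them based at the root. For
independent centered $x_1,\dots,x_j$ with covariance $\Sigma$ and fixed matrices $Q_i$,
\[
\E\,B(x_1,x_2)Q_1B(x_2,x_3)\cdots Q_{j-1}B(x_j,x_1)=\cP(CQ_1C\cdots Q_{j-1}C).
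\]
This proves \eqref{rec}. Since $\|M_\ell\|\le K^\ell$, the moment convergence theorem,
applied to $\xi^*\mathbf H_n\xi$ for $\xi\in\mathbb C^N$, gives the convergence and the compact
support. Finally, $\mathbf m=-\sum_\ell M_\ell z^{-\ell-1}$, and summing \eqref{rec} gives
$-z\mathbf m=I-\cP(C(I+y\mathbf mC)^{-1})\mathbf m$.
\end{proof}

For a number system we thus have
\[
F_{y,\Sigma}=F[C],\qquad C=\big(\psi(f_a\bar f_b)\big)_{a,b\le r}.
\]
We record three consequences of the lemma. First, the case $\A=\mathbb R$ gives
$F[1]=G_y$. So the number of tree walks of order $\ell$, divided by $pn^\ell$, tends
to the $\ell$-th moment $\beta_\ell$ of $G_y$. Second, if $\cP(C)=\cP(C^2)=I$, then
\begin{equation}\label{third}
\int t^3\,dF[C]=1+3y+y^2\tau(C^3),\qquad\text{while }\beta_3=1+3y+y^2 .
\end{equation}
Third, if $\cP(C^j)=\kappa_jI$ for every $j$, then $\mathbf F=F[C]\,I$. If also $\kappa_1=1$, then
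\begin{equation}\label{central}
\int(t-1)^2dF[C]=y\kappa_2,\qquad\int(t-1)^4dF[C]=2y^2\kappa_2^2+y^3\kappa_4 .
\end{equation}

The law $F[C]$ is defined for every Hermitian block matrix $C$, as the limit of the
ESD of
\begin{equation}\label{gauss}
\sum_{a,b\le r}\frac1nZ_aZ_b^T\otimes C_{ab},
\end{equation}
where $Z_1,\dots,Z_r$ are independent real standard Gaussian $p\times n$ matrices.

\begin{lemma}\label{cont}
Let $C,C',R,Q$ be Hermitian block matrices with $C-C'=R+Q$. Then
\[
L(F[C],F[C'])\le r^2\big(N^{-1}\rank R+b_y\|Q\|\big).
\]
Every point of the support of $F[C]$ is within $r^2b_y\|C-C'\|$ of the support
of $F[C']$.
\end{lemma}

\begin{proof}
The contribution of $R$ to \eqref{gauss} has rank at most $r^2p\rank R$. By Lemma
\ref{sing}, that of $Q$ has norm at most $r^2(b_y+o(1))\|Q\|$. Apply Lemma
\ref{pert}, taking $R=0$ for the second assertion.
\end{proof}

\section{Proof of Theorem \ref{th1}}

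If $d=1$, then $\A=\mathbb R$ and $\psi(x)=xI$, and the theorem is the classical one. So
let $(\A_\nu,\psi_\nu)$, $\nu=1,2,\dots$, be number systems of dimensions $d_\nu\ge2$, with
arbitrary matrix sizes $N_\nu$. In this section vectors and matrices are sequences
indexed by $\nu$, limits are taken as $\nu\to\infty$, and the index is usually omitted.

Write $U\approx V$ if $U-V=R+Q$ with $\rank R=o(N_\nu)$ and $\|Q\|\to0$. This relation
respects sums and adjoints. It respects products of sequences that are
equivalent to sequences of bounded norm. A Hermitian sequence satisfies
$U\approx0$ exactly when $F^U$ tends to the point mass at zero. For any sequence,
$\tr U^*U\to0$ implies $U\approx0$. By Lemma \ref{cont}, if two Hermitian block matrices
with a fixed number of blocks satisfy $C_{ab}\approx C'_{ab}$ for all $a,b$, then
$L(F[C],F[C'])\to0$.

\subsection{Entries on a line or a plane}

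\begin{lemma}\label{two}
Suppose that $\delta_2(\A_\nu,\psi_\nu)\to0$.

{\rm(i)} For unit vectors $x$, we have $\psi(x\bar x)\approx I$.

{\rm(ii)} For orthonormal $x,w$, there are skew-Hermitian unitary matrices $J$ with
$\psi(x\bar w)\approx J$.

{\rm(iii)} For bounded sequences $x,w$,
\begin{equation}\label{cliff}
\psi(x)\psi(w)^*+\psi(w)\psi(x)^*\approx2\langle x,w\rangle I .
\end{equation}

{\rm(iv)} For unit vectors $x,w$, we have $\|x\bar w\|\to1$.
\end{lemma}

\begin{proof}
(i) Take $\Sigma=xx^T$, so that $C=\psi(x\bar x)$. By \eqref{gauss}, $F[C]$ is the law of
$\theta_\nu\omega$, where $\theta_\nu\sim F^C$ and $\omega\sim G_y$ are independent. These laws tend to
$G_y$, and ${\rm P}(\omega>0)>0$, so $(\theta_\nu)$ is tight. Any limit $\theta$ in distribution
satisfies $\theta\omega\sim G_y$. Comparing supports gives $|\theta|\le1$, and comparing means
gives $\E\theta=1$. Hence $\theta=1$.

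(ii) Apply (i) to $x$, $w$ and $(x+w)/\sqrt2$. This gives
$\psi(x\bar w)+\psi(x\bar w)^*\approx0$, so $\psi(x\bar w)\approx iT$ with $T$ Hermitian. For
real $s$ put
\[
C_s=\frac12\begin{pmatrix}1&is\\-is&1\end{pmatrix},
\]
regarded as a block matrix with $N=1$. Take $\Sigma=(xx^T+ww^T)/2$ and diagonalize
$T$ in \eqref{gauss}. We obtain
\[
\int F[C_s]\,dF^T(s)\to G_y .
\]
As $|s|\to\infty$, Lemma \ref{cont} shows that $F[C_s/s]$ converges, and by \eqref{rec}
the limit has second moment $y/2>0$. So there is $\varepsilon>0$ such that $F[C_s]$ has
mass at least $\varepsilon$ on $\{|t|>\varepsilon|s|\}$ for all large $|s|$. It follows that $(F^T)$
is tight. Since $s\mapsto F[C_s]$ is continuous, any limit $\rho$ of $F^T$ satisfies
\begin{equation}\label{mix}
\int F[C_s]\,d\rho(s)=G_y=F[C_1].
\end{equation}
The eigenvalues of $C_s$ are $(1\pm s)/2$, so
\[
\kappa_1=1,\qquad\kappa_2=\frac{1+s^2}2,\qquad\kappa_4=\frac{1+6s^2+s^4}8 .
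\]
Integrate the nonnegative functions $(t-1)^2$ and $(t-1)^4$ in \eqref{mix}. By
\eqref{central} we get first $\int s^2d\rho=1$ and then $\int s^4d\rho=1$. Thus $\rho$ is
carried by $\{-1,1\}$. We may take $J=i\operatorname{sgn}T$, with $\operatorname{sgn}0=1$.

(iii) and (iv). For unit vectors $x,w$, write $w=\alpha x+\beta x'$, with $x,x'$
orthonormal and $\alpha^2+\beta^2=1$. By (i) and (ii), $\psi(x\bar w)$ is equivalent to a
unitary matrix $\alpha I+\beta J$. Taking $w=1$ and rescaling, we see that for every
bounded sequence $x$ the matrix $\psi(x)$ is equivalent to $\|x\|$ times a unitary
matrix. Polarization gives \eqref{cliff}.

Now let $q=x\bar w$ for unit $x,w$, so that $\psi(q)$ is equivalent to a unitary
matrix. If $\|q\|\to\infty$ along a subsequence, then $\psi(q/\|q\|)\approx0$ along it,
contrary to \eqref{cliff}. So $q$ is bounded, and \eqref{cliff} gives $\|q\|^2I\approx I$.
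\end{proof}

\subsection{Entries in three dimensions}

\begin{lemma}\label{three}
Suppose that $\delta_3(\A_\nu,\psi_\nu)\to0$ and that $1,u,v$ are orthonormal. Then
$\psi(u\bar v)\approx\psi(u)\psi(v)^*$.
\end{lemma}

\begin{proof}
Take $(f_1,f_2,f_3)=(1,u,v)/\sqrt3$ in Lemma \ref{common}. Since $\delta_2\le\delta_3$,
Lemma \ref{two} applies. So $C$ is blockwise equivalent to $C'=(U_{ab}/3)$, where
$U_{aa}=I$ and $U_{ab}=U_{ba}^*$ is unitary. Then $\cP(C')=\cP(C'^2)=I$. A product
$U_{ab}U_{bc}U_{ca}$ equals $I$ whenever two of the indices agree. Hence
\[
\tau(C'^3)=\frac{21+6\,\Re\tr U_{12}U_{23}U_{31}}{27}.
\]
The laws $F[C']$ tend to $G_y$. Their supports are uniformly bounded, by Lemma
\ref{cont} and comparison with the zero matrix. So their third moments converge,
and \eqref{third} gives $\Re\tr Y\to1$ for the unitary matrix $Y=U_{12}U_{23}U_{31}$.
Thus $\tr(Y-I)^*(Y-I)\to0$, and
\[
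\psi(u)^*\psi(u\bar v)\psi(v)\approx Y\approx I .
\]
Multiply by $\psi(u)$ on the left and by $\psi(v)^*$ on the right.
\end{proof}

\subsection{Completion of the proof}

\subsubsection{The lower bounds}
If the second bound in (c) fails for every positive constant, there is a
sequence with $d_\nu\notin\{1,2,4,8\}$ and $\delta_2\to0$. By Lemma \ref{alg}(ii) there are
unit vectors with $x\bar w=0$. This contradicts Lemma \ref{two}(iv).

If the first bound fails for every positive constant, there is a sequence with
$d_\nu\notin\{1,2,4\}$ and $\delta_3\to0$. We use an approximate version of the last step in
the classical proof of Frobenius' theorem \cite{Pal}. Choose $1,u,v$ orthonormal
and put $q=u\bar v$. By Lemmas \ref{two} and \ref{three}, there are skew-Hermitian
unitary matrices $U,V$ with
\[
\psi(u)\approx U,\quad\psi(v)\approx V,\quad UV\approx-VU,\quad\psi(q)\approx Q:=-UV .
\]
Then $Q^*\approx-Q$, $QU\approx-UQ$ and $QV\approx-VQ$. We know that $\|q\|\to1$, and
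\eqref{cliff} shows that the inner products of $q$ with $1,u,v$ tend to zero. Hence
$d_\nu\ge4$, and so $d_\nu\ge5$, for all large $\nu$.

Choose a unit vector $w$ orthogonal to $1,u,v,q$, and a skew-Hermitian unitary
matrix $W\approx\psi(w)$. By \eqref{cliff},
\[
WU\approx-UW,\qquad WV\approx-VW,\qquad WQ\approx-QW .
\]
The first two relations give $WQ\approx QW$. With the third, $WQ\approx0$, which is
impossible for unitary matrices. This proves (c).

\subsubsection{The classification}
For a constant sequence of systems and vectors, $\approx$ means equality.

Suppose that $\delta_2=0$. By \eqref{cliff}, $\psi$ is isometric and hence injective. For
$u\perp1$ the same relation gives $\psi(u+\bar u)=0$, so $\bar u=-u$. In particular
conjugation preserves the norm, and Lemma \ref{two}(iv) gives
$\|xw\|=\|x\|\|w\|$. By Lemma \ref{alg}(i), $\A$ is one of the four algebras in (b).

Suppose that $\delta_3=0$. Then (c) excludes $\mathbb O$. For $e,f$ in an orthonormal basis
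containing $1$ we have $\psi(e\bar f)=\psi(e)\psi(\bar f)$. Indeed, this is trivial if
$e$ or $f$ is $1$, it follows from Lemma \ref{two} if $e=f$, and it is Lemma
\ref{three} otherwise. So $\psi$ is multiplicative.

Conversely, in case (a) the factorization \eqref{factor} holds with $\phi_k=\psi$. In
case (b), if $\rank\Sigma\le2$, the centered entries lie in one plane, and
\eqref{factor} holds by Lemma \ref{plane}. In both cases Lemma \ref{collapse} gives
$T_{n,\ell}\to\beta_\ell I$, so $F_{y,\Sigma}=G_y$. \qed

\section{Proofs of Theorems \ref{th2}, \ref{th3} and \ref{th4}}

In this section $\A=\mathbb O$ and $\psi$ is isometric. Thus $B(x,w)=\psi(x\bar w)$ is
$\|x\|\|w\|$ times a unitary matrix. We may assume that the entries are centered.

\subsection{Proof of Theorem \ref{th2}}

\subsubsection{Sufficiency}
Let $\lambda_k$ be the third largest eigenvalue of $\Sigma_k$. The $k$-th summand in
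\eqref{Delta} is at least $6\lambda_k^3$. So $\Delta_n\to0$ implies
$n^{-1}\sum_k\lambda_k\to0$. Let $x'_{jk}$ be the orthogonal projection of $x_{jk}$ onto the
plane spanned by two leading eigenvectors of $\Sigma_k$. Then
\[
\frac1{np}\sum_{j,k}\big(1-\E\|x'_{jk}\|^2\big)=\frac1{np}\sum_{j,k}\E\|x_{jk}-x'_{jk}\|^2
\le\frac6n\sum_k\lambda_k\to0 .
\]
By \eqref{Tcont} and Lemmas \ref{collapse} and \ref{plane},
\[
\tr T_{n,\ell}=\frac1{pn^\ell}\sum_{\pi\text{ tree walk}}\ \prod_{e}\E\|x'_e\|^2+o(1)\to\beta_\ell .
\]
Lemma \ref{moments} now gives $F^{\mathbf S_n}\to G_y$ almost surely.

\subsubsection{Necessity and the lower bound}
Consider a tree walk of order three. If every column vertex has degree at most
two, then the values of the entries at each column vertex lie in a plane. Lemmas
\ref{collapse} and \ref{plane}, applied to each realization, give $\E P_\pi=I$.
Otherwise the tree consists of one column $k$ and three distinct rows $i,j,l$, and
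Lemma \ref{triple} gives
\begin{equation}\label{star}
\tr\E P_\pi=\Tr\big(\Sigma_{ik}\Sigma_{jk}+\Sigma_{jk}\Sigma_{lk}+\Sigma_{lk}\Sigma_{ik}
-2\Sigma_{ik}\Sigma_{jk}\Sigma_{lk}\big).
\end{equation}
Allowing repeated rows in the sum of the right side changes $\tr T_{n,3}$ by
$O(1/n)$. Therefore
\[
\tr T_{n,3}=\beta_3-y^2\Delta_n+o(1).
\]
Also $\|\E P_\pi\|\le1$ for every tree walk, so
$\limsup_n|\tr T_{n,\ell}|\le\beta_\ell\le b_y^\ell$.

Work on the event where $L(F^{\mathbf S_n},H_n)\to0$. Every subsequence has a further
subsequence along which $\Delta_n\to\Delta$ and $H_n\to H$, for some $\Delta$ and $H$. All
moments converge too, because each of them is bounded in $n$. Hence $H$ is
supported in $[-b_y,b_y]$ and
\[
y^2\Delta=\int t^3\,d(G_y-H)=\int_{-b_y}^{b_y}3t^2\big(H(t)-G_y(t)\big)dt\le2b_y^3\|H-G_y\| .
\]
Along the same subsequence $F^{\mathbf S_n}\to H$ weakly, so
$\liminf\|F^{\mathbf S_n}-G_y\|\ge\|H-G_y\|$. This proves \eqref{lower}. If
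$F^{\mathbf S_n}\to G_y$ weakly, then every such $H$ is $G_y$, and every such $\Delta$ is
zero. \qed

\subsection{Proof of Theorem \ref{th3}}
The case $\rank\Sigma\le2$ is contained in Theorem \ref{th2}. In general, let
$C=(\psi(f_a\bar f_b))$ be as in Lemma \ref{common}. Since $\sum_a\|f_a\|^2=1$,
\begin{equation}\label{Cfacts}
\cP(C)=\cP(C^2)=I,\qquad C\le I,\qquad\tau(C^3)=3\Tr\Sigma^2-2\Tr\Sigma^3 .
\end{equation}
Here the inequality follows from
$\xi^*C\xi\le(\sum_a\|f_a\|\|\xi_a\|)^2\le\|\xi\|^2$, and the last identity is \eqref{star}.
Assume that $F[C]$ is supported in $[a_y,\infty)$. We show that $C^2=C$. This gives
$\tau(C^3)=1$, and hence $\rank\Sigma\le2$.

The measure $\mathbf F$ has the same support as its trace. So
$D(z)=(y\mathbf m(z))^{-1}$ is positive definite and analytic for real $z<a_y$. When $z$ is
sufficiently negative, $D+C>0$, and \eqref{dyson} can be written as
\begin{equation}\label{Deq}
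yD+\cP\big(C(D+C)^{-1}C\big)=(1-z)I .
\end{equation}
By analyticity, \eqref{Deq} holds on the largest interval $(-\infty,z_0)$, $z_0\le a_y$, on
which $D+C>0$. On this interval the positive semidefinite matrix $C(D+C)^{-1}C$
has trace, and hence norm, at most $N(1-z)$. It follows that
\begin{equation}\label{barrier}
C^2\le N(1-z)(D+C).
\end{equation}
Suppose that $D(z)\to D_0>0$ as $z\uparrow z_0$. If $(D_0+C)\xi=0$, then \eqref{barrier}
gives $C\xi=0$, so $D_0\xi=0$ and $\xi=0$. Thus $D_0+C>0$. This observation rules out
$z_0<a_y$, so $z_0=a_y$.

Put $g(s)=ys+(1+s)^{-1}$. Taking the trace in \eqref{Deq} and using $\cP(C^2)=I$, we get
\begin{equation}\label{gap}
1-z=\tr g(D)+\tau\Big(C\big[(D+C)^{-1}-(D+I)^{-1}\big]C\Big).
\end{equation}
The last term is nonnegative because $C\le I$. On $[0,\infty)$ the function $g$ is
strictly convex and tends to infinity. Its minimum is $1-a_y$, attained at
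$s_0=\max(y^{-1/2}-1,0)$. Let $z\uparrow a_y$ in \eqref{gap}. Then $D\to s_0I$, and the
last term tends to zero.

If $s_0=0$, then $D+C>0$ gives $C\ge0$. Together with $C\le I$ and
$\tau(C)=\tau(C^2)$, this implies $C^2=C$. If $s_0>0$, then $s_0I+C>0$ by the observation
after \eqref{barrier}, and
\[
\sum_t\frac{t^2(1-t)}{(s_0+t)(s_0+1)}=0,
\]
where $t$ runs over the eigenvalues of $C$. Every term is nonnegative, so again
$C^2=C$.

Finally let $y<1$, and let $e_0=1,e_1,\dots,e_7$ be the standard basis of $\mathbb O$. Take
$f_0=\sqrt{1-7\varepsilon}\,e_0$ and $f_a=\sqrt\varepsilon\,e_a$ for $1\le a\le7$. The matrix $C$ is
continuous in $\varepsilon$, and $F[C]=G_y$ at $\varepsilon=0$. Since $a_y>0$, Lemma \ref{cont}
shows that $F[C]$ is supported in $(0,\infty)$ for small $\varepsilon>0$. \qed

\subsection{Proof of Theorem \ref{th4}}

\subsubsection{The equation}
As in \cite{BN2}, the law will be read off from the spectrum of $C$, which we find
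by a Fierz type computation. Put $\Lambda_i=\Lambda(e_i)$. Since
$\langle e_a\bar e_b,e_i\rangle=\langle e_a,e_ie_b\rangle=(\Lambda_i)_{ab}$,
\[
C=\frac18\big(\Lambda(e_a\bar e_b)\big)_{a,b}=\frac18\sum_{i=0}^7\Lambda_i\otimes\Lambda_i .
\]
So $C$ is the operator $M\mapsto\frac18\sum_i\Lambda_iM\Lambda_i^T$ on real $8\times8$ matrices.
The orthogonal matrices $\Lambda_1,\dots,\Lambda_7$ anticommute. For
$E\subset\{1,\dots,7\}$ with $|E|\le3$, let $\Lambda_E$ be the ordered product of the
$\Lambda_i$, $i\in E$. Then $\Lambda_i\Lambda_E\Lambda_i^T=\pm\Lambda_E$. The set of $i$ for which the sign
is negative is $E$ if $|E|$ is even, and $\{1,\dots,7\}\setminus E$ if $|E|$ is odd. These
$64$ sign patterns are distinct, so the $\Lambda_E$ form a basis of eigenvectors of $C$:
\[
\begin{array}{c|cccc}
|E|&0&1&2&3\\ \hline
\text{eigenvalue}&1&-1/2&1/2&0\\
\text{multiplicity}&1&7&21&35
\end{array}
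\]
The matrix $C$ commutes with each $\Lambda_i\otimes\Lambda_i$. So the real symmetric matrix
$\cP(C^j)$ commutes with all left multiplications. They act irreducibly on $\mathbb O$,
and hence $\cP(C^j)$ is scalar. Thus $\mathbf m=mI$, and the trace of \eqref{dyson} is
\eqref{oct}, for large $|z|$.

Equation \eqref{oct} is the equation of Lemma \ref{sb} with $c=29/(8y)$ and with $H$
giving masses $1/29$, $21/29$, $7/29$ to the points $y$, $y/2$, $-y/2$. By uniqueness
and analyticity, $F_{y,\Sigma}$ is the law in that lemma. This proves the first
assertion.

If $y>29/8$, then $c<1$. Take $T$ in Lemma \ref{sb} with entries in $\{y,\pm y/2\}$. The
nonzero eigenvalues of $q^{-1}ZTZ^T$ are those of $W^{1/2}TW^{1/2}$, where
$W=q^{-1}Z^TZ$. This matrix has the inertia of $T$, and by Lemma \ref{sing} its
eigenvalues stay away from zero. So the limit has mass $7c/29=7/(8y)$ on
$(-\infty,0)$ and mass $1-c$ at zero.

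\subsubsection{The threshold}
We locate the left edge by the inverse function method of \cite{MP,SC}. With
$s=ym$, equation \eqref{oct} reads
\[
z=\zeta(s):=-\frac ys+\frac18\Big(\frac1{1+s}+\frac{21}{2+s}-\frac7{2-s}\Big).
\]
On $(0,2)$ the function
\[
s^2\zeta'(s)=y-\frac18\Big(\frac{s^2}{(1+s)^2}+\frac{21s^2}{(2+s)^2}+\frac{7s^2}{(2-s)^2}\Big)
\]
decreases strictly from $y$ to $-\infty$. So $\zeta$ has one critical point $s_*$ there,
and this is its maximum.

Let $t_*$ be the smallest point of the support of $F_{y,\Sigma}$. On $(-\infty,t_*)$ the
analytic function $s(z)=ym(z)$ increases from $0$. It satisfies $\zeta(s(z))=z$ as long
as it stays below $2$. It cannot reach $s_*$, since $\zeta'(s(z))s'(z)=1$. Hence
$t_*\le\zeta(s_*)$. Conversely, the inverse of $\zeta|_{(0,s_*)}$ is real analytic on
$(-\infty,\zeta(s_*))$ and agrees with $ym$ near $-\infty$. It therefore continues $ym$
analytically across this whole interval, with real values. By Stieltjes
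inversion the interval carries no mass. Thus $t_*=\max_{0<s<2}\zeta(s)$, and this
is negative exactly when $y>y_0$. \qed

\section{Appendix}

The following known results were used above.

\begin{lemma}[{\cite[Theorem A.43]{BS}, \cite[Chapter III]{Bh}}]\label{pert}
Let $A,A'$ be Hermitian of order $q$, with ordered eigenvalues $\lambda_i,\lambda_i'$. Then
$\|F^A-F^{A'}\|\le q^{-1}\rank(A-A')$, and
\[
\max_i|\lambda_i-\lambda_i'|\le\|A-A'\|,\qquad\sum_i|\lambda_i-\lambda_i'|\le\|A-A'\|_1 .
\]
\end{lemma}

\begin{lemma}[McDiarmid \cite{McD}]\label{mcd}
Let $Y$ be a real function of $n$ independent variables that changes by at most $c$
when one of them is changed. Then, for $t>0$,
${\rm P}(|Y-\E Y|\ge t)\le2\exp(-2t^2/(nc^2))$.
\end{lemma}

In the next two lemmas $Z$ is a $q\times q'$ matrix of independent real standard
Gaussian variables, $q\to\infty$, and $q'/q\to c\in(0,\infty)$.

\begin{lemma}[Geman \cite{Ge}, Silverstein \cite{Si}]\label{sing}
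The largest eigenvalue of $q^{-1}Z^TZ$ tends to $(1+\sqrt c)^2$ almost surely. If $c<1$,
the smallest tends to $(1-\sqrt c)^2$ almost surely.
\end{lemma}

\begin{lemma}[\cite{MP,SB}]\label{sb}
Let $T$ be nonrandom real diagonal matrices of order $q'$, of bounded norm, with
$F^T\to H$. Then the ESD of $q^{-1}ZTZ^T$ converges almost surely. For
$z\in\mathbb C^+$, the Stieltjes transform of the limit is the unique $m\in\mathbb C^+$ with
\[
z=-\frac1m+c\int\frac{t\,dH(t)}{1+tm}.
\]
\end{lemma}

\begin{lemma}\label{alg}
Let $\A\ne0$ be a finite dimensional real algebra, not necessarily associative.

{\rm(i) (Hurwitz; see \cite{Baez}.)} If $\A$ has a unit and a Euclidean norm with
$\|xw\|=\|x\|\|w\|$, then it is isometrically isomorphic to $\mathbb R$, $\mathbb C$, $\mathbb H$ or
$\mathbb O$.

{\rm(ii) (Bott and Milnor \cite{BM}, Kervaire \cite{Ke}.)} If $\A$ has no zero divisors,
then its dimension is $1$, $2$, $4$ or $8$.
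\end{lemma}

\begin{thebibliography}{99}

\bibitem{ANV} O. Arizmendi, I. Nechita and C. Vargas, On the asymptotic distribution
of block-modified random matrices, arXiv:1508.05732.

\bibitem{Aub} G. Aubrun, Partial transposition of random states and non-centered
semicircular distributions, \emph{Random Matrices Theory Appl.} 1 (2012), 1250001.

\bibitem{Baez} J. C. Baez, The octonions, \emph{Bull. Amer. Math. Soc.} 39 (2002),
145--205.

\bibitem{BS} Z. D. Bai and J. W. Silverstein, \emph{Spectral Analysis of Large
Dimensional Random Matrices}, 2nd ed., Springer, 2010.

\bibitem{BN1} T. Banica and I. Nechita, Asymptotic eigenvalue distributions of
block-transposed Wishart matrices, arXiv:1105.2556.

\bibitem{BN2} T. Banica and I. Nechita, Block-modified Wishart matrices and free
Poisson laws, arXiv:1201.4792.

\bibitem{Bh} R. Bhatia, \emph{Matrix Analysis}, Springer, 1997.

\bibitem{BM} R. Bott and J. Milnor, On the parallelizability of the spheres,
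\emph{Bull. Amer. Math. Soc.} 64 (1958), 87--89.

\bibitem{DM} T. Dray and C. A. Manogue, The octonionic eigenvalue problem,
\emph{Adv. Appl. Clifford Algebras} 8 (1998), 341--364.

\bibitem{For} P. J. Forrester, Octonions in random matrix theory,
\emph{Proc. R. Soc. A} 473 (2017); arXiv:1610.08081.

\bibitem{Ge} S. Geman, A limit theorem for the norm of random matrices,
\emph{Ann. Probab.} 8 (1980), 252--261.

\bibitem{Ke} M. Kervaire, Non-parallelizability of the $n$-sphere for $n>7$,
\emph{Proc. Nat. Acad. Sci. USA} 44 (1958), 280--283.

\bibitem{LBH} H. Li, Z. D. Bai and J. Hu, Convergence of empirical spectral
distributions of large dimensional quaternion sample covariance matrices, arXiv
preprint, October 2013.

\bibitem{MP} V. A. Mar\v{c}enko and L. A. Pastur, Distribution of eigenvalues for some
sets of random matrices, \emph{Math. USSR-Sb.} 1 (1967), 457--483.

\bibitem{McD} C. McDiarmid, On the method of bounded differences, in
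\emph{Surveys in Combinatorics, 1989}, Cambridge Univ. Press, 148--188.

\bibitem{Pal} R. S. Palais, The classification of real division algebras,
\emph{Amer. Math. Monthly} 75 (1968), 366--368.

\bibitem{SV} E. Shezifi and S. Vishkautsan, Hidden eigenvalues of matrices over the
quaternions and other Cayley--Dickson algebras, arXiv:2612.13949.

\bibitem{Si} J. W. Silverstein, The smallest eigenvalue of a large dimensional
Wishart matrix, \emph{Ann. Probab.} 13 (1985), 1364--1368.

\bibitem{SB} J. W. Silverstein and Z. D. Bai, On the empirical distribution of
eigenvalues of a class of large dimensional random matrices,
\emph{J. Multivariate Anal.} 54 (1995), 175--192.

\bibitem{SC} J. W. Silverstein and S. I. Choi, Analysis of the limiting spectral
distribution of large dimensional random matrices,
\emph{J. Multivariate Anal.} 54 (1995), 295--309.

\bibitem{Sp} R. Speicher, Combinatorial theory of the free product with amalgamation
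and operator-valued free probability theory, \emph{Mem. Amer. Math. Soc.} 132 (1998),
no.~627.

\bibitem{Yaskov} P. Yaskov, The necessary and sufficient conditions in the
Marchenko--Pastur theorem, arXiv:1511.02711.

\end{thebibliography}

\end{document}
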